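\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\bm{1}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of Sharpness for Regular Support Restrictions\\ in Finite Potential Outcomes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaido and Ponomarev associate a graph with every support restriction in a potential outcomes model with finitely many inputs and responses. They show that the inequalities indexed by its maximal independent sets are sharp if the graph is perfect and pairwise compatible responses are jointly compatible. We give a short, self-contained proof of this theorem under the same assumptions. The proof is a single induction, in which a dimension count identifies each extreme point of the system of inequalities with a clique. It uses no duality, no reduction to integer weights, and no vertex replication. The only property of perfect graphs it needs is their definition.
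\end{abstract}

\section{Introduction}

Many assumptions in causal inference, including exclusion and monotonicity, specify which response types may occur in the population. Kaido and Ponomarev (2025; KP, henceforth) give a general way to find the testable implications of such \emph{support restrictions}. For a response $R$ and an exogenous input $Z$, both finitely valued, they form a graph $G$ with one vertex $v_{r,z}$ for each observable pair $(r,z)$. Two vertices are adjacent when some admissible type generates both. Each maximal independent set (MIS) $I$ of $G$ then gives the inequality
\begin{equation}\label{eq:intro}
\sum_{v_{r,z}\in I}P(R=r\,|\,Z=z)\le 1 .
\end{equation}
The main theorem of KP (their Theorem 2) says that these inequalities exhaust the content of the model when the restriction is \emph{regular}: pairwise compatible responses are jointly compatible, and $G$ is perfect.

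The proof in KP works on the dual side. It describes the model by its support function, reduces to nonnegative integer directions, and builds for each direction a larger graph by replicating vertices. It then cites Lov\'asz's replication lemma to show that the larger graph is perfect, colors that graph, and projects the coloring back to $G$.

In this paper, we prove the theorem without any of these steps. Consider the nonnegative vectors that satisfy the MIS inequalities. An extreme point of this set with $n$ positive coordinates is determined by $n$ binding constraints. Color its support optimally. A dimension count shows that \emph{each vertex appears in at least as many of these constraints as there are vertices of its color}. Since $G$ is perfect, some clique has one vertex of every color. That clique must therefore meet all $n$ constraints, so its indicator is the extreme point. The theorem follows by reading cliques as response types.

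\medskip
\noindent\textbf{Related Literature}\;
Testable implications of instrument validity were derived by Balke and Pearl (1997) and Kitagawa (2015), among others. For a binary input, KP observe that sharpness follows from Artstein (1983). The framework, the graph, and Theorems \ref{thm:valid} and \ref{thm:sharp} below are due to KP. Our contribution is the proof.

As KP point out, their result builds on the polyhedral description of perfect graphs, due to Fulkerson (1972), Lov\'asz (1972a), and Chv\'atal (1975). That description is Proposition \ref{prop:extreme} below. It contains the difficulty of the theorem, and we prove it in full. Its standard proofs combine duality with replication; see Gr\"otschel, Lov\'asz, and Schrijver (1988, Chapter 9) and Schrijver (2003, Chapter 65). Gasparian (1996) uses linear algebra in place of replication to prove the characterization of perfect graphs in Lov\'asz (1972b). That is an unweighted statement, which does not by itself describe the polytope. The recent analytic treatment of Borodulin-Nadzieja, Farkas, and Pelczar-Barwacz (2026) takes the polyhedral description as an input.

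Closest in method is the polyhedral study of minimal counterexamples by Padberg (1974), Lehman (1990), and Seymour (1990), and especially its unified treatment by Seb\H{o} (1998) and Gasparyan, Preissmann, and Seb\H{o} (2003). From this line of work we borrow the device behind our Step 1: change one coordinate of an extreme point, decompose the result into integer points, and bound the rank of the constraints that avoid that coordinate. As we recall those proofs, the bound is applied to binding sets, and further counting and matrix arguments then show that a minimal counterexample has constant row and column sums. We apply the bound to the color classes, whether or not they bind, and sum it over one clique. This finishes the proof with no structural analysis. We are not aware of an earlier use of this shortcut, although we have not been able to check the full texts of those papers.

\medskip
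\noindent\textbf{Notation}\;
For a finite set $V$, a vector $x\in\mathbf{R}^V$, and $A\subseteq V$, write $x(A)=\sum_{v\in A}x_v$. The indicator vector of $A$ is $\one_A$, and $e_v=\one_{\{v\}}$. All random objects take finitely many values, and a \emph{realization} is a value taken with positive probability.

\medskip
\noindent\textbf{Outline}\;
Section \ref{sec:setup} recalls the model. Section \ref{sec:results} states the results and compares the proofs, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} gives the complete proofs.

\section{Basic Setup and a Motivating Example}\label{sec:setup}

Let $\cR$, $\cX$, and $\cZ=\{z_1,\dots,z_K\}$ be finite sets. A researcher observes $(R,Z)\in\cR\times\cZ$ with distribution $P$, under which every input value has positive probability. The response is $R=T(R^*,Z)$, where $R^*\in\cR^{\cX}$ is a latent vector of potential responses and $T$ is a known map. The model makes two assumptions.

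\begin{assumption}[Exogeneity]\label{A:exog}
$R^*$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Support Restriction]\label{A:support}
The distribution $Q$ of $R^*$ is supported on a known set $\cR^*\subseteq\cR^{\cX}$ of admissible types.
\end{assumption}

Write $\cR_z$ for the support of $R$ given $Z=z$, and let $S(r,z)=\{r^*\in\cR^*:T(r^*,z)=r\}$. Under these assumptions, a distribution $Q$ on $\cR^*$ \emph{induces} $P$ exactly when
\begin{equation}\label{eq:induce}
Q(S(r,z))=P(R=r\,|\,Z=z)\qquad\text{for all } z\in\cZ,\ r\in\cR_z .
\end{equation}

\begin{example}[Monotone Selection]\label{ex:mono}
Let $Z$ be a binary instrument and $R=D(Z)$ a binary treatment. The condition $D(1)\ge D(0)$ of Imbens and Angrist (1994) leaves three types $(D(0),D(1))$, namely $(0,0)$, $(0,1)$, and $(1,1)$. The sets $S(1,0)$ and $S(0,1)$ are disjoint, so $P(R=1\,|\,Z=0)+P(R=0\,|\,Z=1)\le 1$. \qed
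\end{example}

\subsection{Graphs and related objects}

\begin{definition}[Potential response graph]
The graph $G$ has vertex set $V_G=\{v_{r,z}:z\in\cZ,\ r\in\cR_z\}$. Distinct vertices $v_{r,z}$ and $v_{r',z'}$ are adjacent if and only if $S(r,z)\cap S(r',z')\neq\varnothing$.
\end{definition}

A set of vertices is a \emph{clique} if its members are pairwise adjacent, and \emph{independent} if they are pairwise nonadjacent. The empty set counts as both. A clique and an independent set share at most one vertex. Let $\cI_G$ collect the independent sets that are maximal under inclusion. A type gives only one response to each input, so each part $V_k=\{v_{r,z_k}:r\in\cR_{z_k}\}$ is independent.

\begin{definition}[Perfect graph]\label{def:perfect}
A graph is \emph{perfect} if every induced subgraph has chromatic number equal to its clique number. That is, every set $U$ of vertices contains a clique $M$ such that $U$ can be partitioned into $|M|$ independent sets.
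\end{definition}

\section{Testable Implications for Discrete Outcomes}\label{sec:results}

\subsection{Maximal Independent Set Inequalities}

The reasoning in Example \ref{ex:mono} applies to any family of disjoint sets $S(r,z)$.

\begin{theorem}[KP, Theorem 1]\label{thm:valid}
In the finite model of Assumptions \ref{A:exog}--\ref{A:support}, if a distribution on $\cR^*$ induces $P$, then
\begin{equation}\label{eq:MIS}
\sum_{v_{r,z}\in I}P(R=r\,|\,Z=z)\le 1\qquad\text{for all } I\in\cI_G .
\end{equation}
\end{theorem}

\subsection{Sharpness}

The converse holds under KP's regularity condition.

\begin{assumption}[Regular Support Restriction]\label{A:regular}
(i) Every pairwise intersecting family of sets $S(r,z)$ has a common element.\footnote{In the trivial case $K=1$, we read (i) as also requiring each single set $S(r,z)$, $r\in\cR_z$, to be nonempty. This is implicit in KP's identification of maximal cliques with types. No such convention is needed for $K\ge2$.} (ii) The graph $G$ is perfect.
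\end{assumption}

\begin{theorem}[KP, Theorem 2]\label{thm:sharp}
In the finite model of Assumptions \ref{A:exog}--\ref{A:support}, let Assumption \ref{A:regular} hold. Then some distribution on $\cR^*$ induces $P$ if and only if \eqref{eq:MIS} holds.
\end{theorem}

Our induction sets one coordinate of a vector to zero. To allow this, we drop the requirement that the coordinates in each part sum to one. For any finite graph $G$, define
\[
\PP_G=\{b\in\mathbf{R}^{V_G}_+ : b(I)\le 1\text{ for every independent set } I\}.
\]

\begin{proposition}[Fulkerson, Lov\'asz, Chv\'atal]\label{prop:extreme}
If $G$ is a finite perfect graph, every extreme point of $\PP_G$ is the indicator of a clique.
\end{proposition}

Appendix \ref{app:prop} proves the proposition, and Appendix \ref{app:sharp} deduces Theorem \ref{thm:sharp}.

\subsection{Discussion}

First, consider what the proof saves. A self-contained version of KP's argument, or of the textbook argument, has two halves. One passes by duality and scaling from probabilities to integer weights. The other passes from unweighted to weighted colorings by the replication lemma, for which Trotignon (2015, Lemmas 2.1--2.2) gives a short proof. Here one dimension count replaces both halves. The graph never changes, the probabilities may be arbitrary real numbers, and each extreme point requires one ordinary coloring of its support.

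Second, the proof shows where perfection matters. Let $G$ be a cycle of length five. The vector $(\tfrac12,\dots,\tfrac12)$ is an extreme point of $\PP_G$, determined by the five independent pairs. Each vertex lies in two of these pairs, so the conclusion of Step 1 in Appendix \ref{app:prop} still holds. However, a coloring needs three colors, while a clique has at most two vertices. A clique therefore meets at most four of the five constraints, and Step 2 fails.

Third, taking $\cX=\cZ$ and $T(r^*,z)=r^*_z$ gives KP's criterion for the existence of a joint distribution with prescribed finite marginals and regular support (their Appendix A.4). We do not revisit their extensions to continuous outcomes or non-regular restrictions.

\begin{remark}[The Theorem Contains the Proposition]
One might hope to bypass Proposition \ref{prop:extreme} by using the special form of potential response graphs. In fact, Theorem \ref{thm:sharp} implies the proposition for every finite perfect graph $H$. Take $\cX=\cZ=V_H$, $\cR=\{0,1\}$, and $T(r^*,z)=r^*_z$, and let the types be the indicators of the cliques of $H$. The vertices $v_{1,z}$ form a copy of $H$, and $v_{0,z}$ is adjacent to every other vertex except $v_{1,z}$.

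For a clique $C$ of this graph, the indicator of $\{z:v_{1,z}\in C\}$ is a type compatible with all of $C$, so Assumption \ref{A:regular} (i) holds. For (ii), take a set $U$ of vertices. Use one color for each $z$ with $v_{0,z}\in U$, and give it to $v_{1,z}$ as well. What remains is an induced subgraph of $H$, which we color optimally with new colors. Its largest clique, together with the vertices $v_{0,z}\in U$, is a clique with one vertex of every color.

Given $b\in\PP_H$, set $P(R=1\,|\,Z=z)=b_z$ and delete the vertices of probability zero, which preserves regularity. Every independent set lies in one part or in the copy of $H$, so \eqref{eq:MIS} holds. Theorem \ref{thm:sharp} then writes $b$ as a mixture of clique indicators. \qed
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For regular support restrictions with finitely many inputs and responses, sharpness of the MIS inequalities follows from the definition of a perfect graph and elementary linear algebra. The same argument proves the classical polyhedral description of finite perfect graphs without replication or duality.

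\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Preliminaries}

We use two elementary facts about a bounded subset of Euclidean space defined by finitely many weak linear inequalities (Bertsimas and Tsitsiklis, 1997, Chapter 2).
\begin{itemize}
\item[(F1)] Every point of the set is a convex combination of its extreme points.
\item[(F2)] An extreme point is the unique solution of the constraints that bind at it, taken as equations.
\end{itemize}
Both apply to $\PP_G$, which is bounded because single vertices are independent sets.

\subsection{Proof of Theorem \ref{thm:valid}}

The sets $S(r,z)$ with $v_{r,z}\in I$ are pairwise disjoint, so their $Q$-probabilities sum to at most one. By \eqref{eq:induce}, this is \eqref{eq:MIS}. \qed

\subsection{Proof of Proposition \ref{prop:extreme}}\label{app:prop}

Let $b$ be an extreme point of $\PP_G$ with support $U=\{v:b_v>0\}$. We use induction on $n=|U|$. If $n=0$, then $b=\one_\varnothing$. Let $n\ge1$, and regard vectors that vanish outside $U$ as elements of $\mathbf{R}^U$. By (F2), there are independent sets $I_1,\dots,I_n\subseteq U$ such that $b$ is the unique solution in $\mathbf{R}^U$ of the $n$ linearly independent equations
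\begin{equation}\label{eq:system}
x(I_j)=1,\qquad j=1,\dots,n.
\end{equation}
Let $d(v)$ be the number of sets $I_j$ that contain $v$.

\medskip
\noindent\textbf{Step 1: If $J\subseteq U$ is independent and $v\in J$, then $d(v)\ge|J|$.}
Delete from \eqref{eq:system} the $d(v)$ equations that involve $x_v$. The remaining equations define an affine space $L$ of dimension $d(v)$, in which $x_v$ is unconstrained. It suffices to show that the coordinate projection of $L$ to $\mathbf{R}^J$ is onto.

The vector $b-b_ve_v$ lies in $\PP_G$. By (F1) and nonnegativity, it is a mixture of extreme points supported in $U\setminus\{v\}$, and by induction these are indicators of cliques. Hence there is a random clique $C\subseteq U\setminus\{v\}$ with
\[
\Pr(u\in C)=b_u\qquad\text{for all } u\ne v .
\]
If $v\notin I_j$, then $|C\cap I_j|$ is at most one and has mean $b(I_j)=1$, so it always equals one. Thus every realization of $\one_C$ lies in $L$.

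The set $C\cap J$ also has at most one element. For each $u\in J\setminus\{v\}$, it equals $\{u\}$ with probability $b_u>0$. It is empty with probability $1-b(J)+b_v\ge b_v>0$. So the projection of $L$ contains $0$ and every $e_u$ with $u\in J\setminus\{v\}$. It also contains $e_v$, because it contains $0$ and $x_v$ is unconstrained. Being affine, the projection is all of $\mathbf{R}^J$.

\medskip
\noindent\textbf{Step 2: A clique solves \eqref{eq:system}.}
By Definition \ref{def:perfect}, there are a clique $M\subseteq U$ and a partition of $U$ into $|M|$ independent sets. Each of these sets contains exactly one vertex of $M$. Write $J_v$ for the one containing $v\in M$. By Step 1,
\[
\sum_{j=1}^n|M\cap I_j|\;=\;\sum_{v\in M}d(v)\;\ge\;\sum_{v\in M}|J_v|\;=\;n .
\]
Each of the $n$ terms on the left is at most one, so all of them equal one. Thus $\one_M$ solves \eqref{eq:system}, and uniqueness gives $b=\one_M$. \qed

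\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Necessity is Theorem \ref{thm:valid}. Conversely, suppose \eqref{eq:MIS} holds. Every independent set lies in a maximal one, so the vector of conditional probabilities belongs to $\PP_G$. By (F1) and Proposition \ref{prop:extreme}, there is a random clique $C$ with
\[
\Pr(v_{r,z}\in C)=P(R=r\,|\,Z=z)\qquad\text{for all } v_{r,z}\in V_G .
\]
For each $k$, the count $|C\cap V_k|$ is at most one and has mean one. So every realization of $C$ has exactly one vertex in each part. By Assumption \ref{A:regular} (i), we can choose for each realization a type $r^*(C)\in\bigcap_{v_{r,z}\in C}S(r,z)$. Then $T(r^*(C),z)=r$ if and only if $v_{r,z}\in C$. The distribution $Q$ of $r^*(C)$ is therefore supported on $\cR^*$ and satisfies \eqref{eq:induce}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
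\small
\item Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46, 313--324.

\item Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.

\item Bertsimas, D. and J. N. Tsitsiklis (1997). \emph{Introduction to Linear Optimization}. Athena Scientific.

\item Borodulin-Nadzieja, P., B. Farkas, and A. Pelczar-Barwacz (2026). Geometric duality, perfect graphs, and the Sierpi\'nski space. arXiv:2605.14072.

\item Chv\'atal, V. (1975). On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory, Series B} 18, 138--154.

\item Fulkerson, D. R. (1972). Anti-blocking polyhedra. \emph{Journal of Combinatorial Theory, Series B} 12, 50--71.

\item Gasparian, G. S. (1996). Minimal imperfect graphs: A simple approach. \emph{Combinatorica} 16, 209--212.

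\item Gasparyan, G., M. Preissmann, and A. Seb\H{o} (2003). Imperfect and nonideal clutters: A common approach. \emph{Combinatorica} 23, 283--302.

\item Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\item Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.

\item Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, version dated November 2026.

\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.

\item Lehman, A. (1990). The width-length inequality and degenerate projective planes. In \emph{Polyhedral Combinatorics}, DIMACS Series 1, 101--105.

\item Lov\'asz, L. (1972a). Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Mathematics} 2, 253--267.

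\item Lov\'asz, L. (1972b). A characterization of perfect graphs. \emph{Journal of Combinatorial Theory, Series B} 13, 95--98.

\item Padberg, M. W. (1974). Perfect zero-one matrices. \emph{Mathematical Programming} 6, 180--196.

\item Schrijver, A. (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\item Seb\H{o}, A. (1998). Characterizing noninteger polyhedra with 0--1 constraints. In \emph{Integer Programming and Combinatorial Optimization}, Lecture Notes in Computer Science 1412, 37--52.

\item Seymour, P. D. (1990). On Lehman's width-length characterization. In \emph{Polyhedral Combinatorics}, DIMACS Series 1, 107--117.

\item Trotignon, N. (2015). Perfect graphs: a survey. arXiv:1301.5149.
\end{list}

\end{document}
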